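# Beyond NTK and NNGP: Classifying the Large-Size Limits of Langevin Learning with a Regular Dynamical Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wide networks are usually described by the Neural Tangent Kernel (NTK) or the Neural Network Gaussian Process (NNGP). Avidan, Li and Sompolinsky joined the two, for fully connected networks, through a two-time Neural Dynamical Kernel (NDK). Other architectures, including attention, can have limits that are not kernel machines. Here we determine all limits under a condition on second moments. We consider Langevin learning at positive temperature on a fixed dataset, started from the Gaussian prior. We assume that the output has bounded mean square and that the NDK is bounded and equicontinuous. Along a subsequence, the dynamics then converge to those of a *canonical model*: a fixed function of order parameters that are independent Gaussians under the prior and whose decay rates are integer multiples of the weight decay. Every canonical model occurs. Three consequences follow under the same assumptions. The weights approach the Bayesian posterior in a time independent of network size. The limiting statistics of forward passes through correlated untrained networks determine the limiting learning dynamics. Finally, when the mean and the NDK converge, joint Gaussianity of correlated copies, the NDK equation, and NTK dynamics at vanishing noise are equivalent.

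## I. INTRODUCTION

Much of what is known about learning in neural networks comes from limits in which the number of parameters diverges and the dataset is fixed. At random weights, and hence under Bayesian inference, a wide network is described by the NNGP [2]. Under gradient descent it is a linear model governed by the NTK [3]. Avidan, Li and Sompolinsky [1] showed by a replica calculation that, in fully connected networks, these are the late and early stages of one Langevin process.

These results leave open why the two limits come together, and what replaces them when they fail. Tensor programs establish both for many architectures, through separate calculations for the forward pass, the backward pass and training [4]. They also classify power-law parametrizations of a given architecture [5]. Other criteria for kernel behavior assume small curvature [6], and finite-width expansions find non-Gaussianity and kernel evolution at the same order [7]. Standard attention with finitely many heads stays non-Gaussian at infinite width [8,9], as do networks with bottlenecks [10]. Extending the general theory to non-Gaussian limits is posed as an open problem in [9]. Limit theorems for general models [11] assume that a closed set of order parameters is given.

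We prove that order parameters exist whenever the output and the NDK are *regular* (Eq. 4), whatever the architecture. Throughout, the dataset is fixed, the temperature is positive, and learning starts from the prior.

1. We classify the limits. Every regular sequence has a subsequence whose learning dynamics converge to those of a canonical model, and every canonical model arises in this way (Theorem 1). Regularity holds for a broad class of bounded-depth networks, including ReLU transformers (Proposition 1).

2. The time needed to reach the posterior to a given accuracy is bounded independently of network size. So is the number of order parameters needed to reproduce the predictor statistics (Corollary 1).

3. If the outputs of branching ensembles of untrained networks converge in law, then the learning dynamics converge without passing to a subsequence. Their limit depends on these laws alone (Theorem 2).

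4. When the mean and the NDK converge, the NNGP limit for correlated copies, the NDK equation and the vanishing-noise NTK limit hold or fail together (Theorem 3). With a linear readout, they hold exactly when representational similarity is self-averaging across time (Corollary 2).

The closest mathematical results are static. Kane, and De and Servedio [13], decomposed Gaussian polynomials into well-behaved pieces. Herry, Malicet and Poly [14] characterized the limit laws of polynomials of bounded degree, in a line of work that goes back to the fourth-moment theorem [15]. Our construction of order parameters is a version of these decompositions, proved with an ultraproduct as in hypergraph limit theory [16]. The new step is that the decomposition respects the gradient and the noise, and so closes the equations of learning. Quantitative width-independent relaxation bounds are known for fully connected classifiers with bounded smooth activations [12]. Ours is not quantitative, but it covers every regular architecture.

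## II. MODEL

### A. Notations and Setup

A *network* is a function $f(\Theta,x)$ of weights $\Theta\in\mathbb R^D$ and an input $x$ from a fixed countable set. Multiple outputs are covered by including the output index in $x$. We take the initialization variance equal to the prior variance and rescale both to one.

Brackets $\langle\cdot\rangle$ denote averages over the prior and the untrained dynamics. Each $f(\cdot,x)$ belongs to the Gaussian Sobolev space $H^1$, whose norm is $\|g\|^2=\langle g^2+|\nabla g|^2\rangle$.

The loss is $U(\Theta)=\mathcal L\big(f(\Theta,x^1),\dots,f(\Theta,x^P)\big)$, where $\mathcal L\ge0$ is smooth with bounded Hessian. Square error and cross-entropy both qualify. As in [1], learning follows

$$d\Theta_t=-\nabla U\,dt-T\Theta_t\,dt+\sqrt{2T}\,dB_t,\qquad \Theta_0\sim\mathcal N(0,I).\tag{1}$$

To include ReLU networks, we use the weak solution constructed in SI Sec. D. It has the law of the ordinary solution when $\nabla U$ is locally Lipschitz. Its equilibrium is the posterior $\pi$, whose density relative to the prior is proportional to $e^{-U/T}$.

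The *predictor* is $f(t,x)=f(\Theta_t,x)$, and the *tangent kernel* is $\nabla f(\Theta_t,x)\cdot\nabla f(\Theta_t,x')$.

We call the case $U=0$ *free drift*. In a time $\tau/T$ it carries $\Theta$ to

$$\Theta'=e^{-\tau}\Theta+\sqrt{1-e^{-2\tau}}\;\tilde\Theta,\tag{2}$$

where $\tilde\Theta$ is an independent prior sample. We call $\Theta'$ a *child of $\Theta$ at lag $\tau$*.

### B. Regular Dynamical Kernels

The gradient formula for the NDK given in [1] makes sense for any network:

$$K_d(\tau,x,x')=e^{-\tau}\big\langle\nabla f(\Theta,x)\cdot\nabla f(\Theta',x')\big\rangle.\tag{3}$$

A sequence of networks $f_N$, with any numbers of weights, is **regular** if for every $x$

$$\sup_N\Big[\langle f_N(\cdot,x)^2\rangle+K_d^N(0,x,x)\Big]<\infty,\qquad \lim_{\tau\to0}\sup_N\Big[K_d^N(0,x,x)-K_d^N(\tau,x,x)\Big]=0.\tag{4}$$

This is a condition on averages. It asks for no concentration and no second derivatives.

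**Proposition 1.** Suppose that $f_N$ is built from bounded input coordinates and constants by a bounded number of rounds of the following operations on previously computed units:

- a linear layer $n^{-1/2}\sum_{i\le n}W_ih_i$, where $n$ is arbitrary and the $W_i$ are distinct weights on which none of $h_1,\dots,h_n$ depends;
- an average of any number of units;
- ReLU, or $\phi(h_1,\dots,h_r)$ with $\phi$ from a fixed finite list of $C^1$ functions with polynomially bounded gradient.

Then $f_N$ is regular.

This class contains convolutions, skip connections, bottlenecks, layer normalization with a positive stabilizer, and attention over a fixed number of tokens. For attention, the score $N^{-1/2}q\cdot k$ equals $(N^2)^{-1/2}\sum_{ij}W^Q_{ij}(k_ih_j)$, which is a linear layer.

## III. ORDER PARAMETERS IN THE LARGE-SIZE LIMIT

A **canonical model** has finitely or countably many coordinates $w_j$, each with a positive integer *rate* $k_j$. Its prior is $\nu=\bigotimes_j\mathcal N(0,1/k_j)$, and its outputs are functions $F(\cdot,x)\in H^1(\nu)$. With $U$ formed from $F$, it learns by

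$$dw_j=-\partial_jU\,dt-Tk_jw_j\,dt+\sqrt{2T}\,dB_j,\qquad w(0)\sim\nu.\tag{5}$$

A network is the special case with finitely many coordinates, all of rate one. In every model we write $\mathcal A=\sum_j(-\partial_j^2+k_jw_j\partial_j)$, so that free drift has generator $-T\mathcal A$.

We say that $f_N$ **converges to** $F$ if there are polynomials $w_j^N(\Theta)$, the *order parameters*, such that

$$\mathcal Aw_j^N=k_jw_j^N,\qquad \nabla w_i^N\cdot\nabla w_j^N\to\delta_{ij}\ \text{ in }L^2,\tag{6}$$

and, for every $x$ and every polynomial $Q$ in finitely many coordinates,

$$\|f_N(\cdot,x)-Q(w^N)\|\to\|F(\cdot,x)-Q\|.\tag{7}$$

The definition involves neither the loss nor the temperature.

**Theorem 1 (classification).**

(a) Every regular sequence of networks has a subsequence that converges to a canonical model.

(b) Let $f_N$ converge to $F$. For every loss, every $T>0$ and every finite set of inputs:

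1. The predictor of (1) converges in law to that of (5), as a continuous process on bounded time intervals. The tangent kernel at finitely many times converges jointly with it.
2. The law of the predictor at time $t$ converges uniformly over $t\in[0,\infty)$ in the bounded-Lipschitz metric. Moreover,
$$\lim_{t\to\infty}\limsup_N\|\mathrm{Law}(\Theta_t)-\pi_N\|_{\rm TV}=0.$$
3. On a bounded time interval, a sequence of events for the weight trajectory has vanishing probability under learning if and only if it does under free drift.

(c) Every canonical model is the limit of a regular sequence of networks.

Thus all that survives of an architecture is a function $F$ and a list of integers. The proof of (c) realizes any limit with one wide layer of Hermite units followed by an untrained polynomial readout.

Compactness also gives a statement about networks of any finite size.

**Corollary 1.** Fix a finite set of inputs containing the training set, a loss, $T>0$, $\varepsilon>0$, and a bound and a modulus of continuity in (4). There are $t_*$ and $J$ such that every network obeying this bound and modulus has two properties:

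1. For $t\ge t_*$, the law of its weights is within $\varepsilon$ of the posterior in total variation.
2. Some smooth canonical model with at most $J$ coordinates reproduces the law of its predictor at every time, to within $\varepsilon$ in the bounded-Lipschitz metric.

**An attention layer:** Take tokens $x_1,\dots,x_s\in\mathbb R^d$, matrices $W_Q,W_K,W_V\in\mathbb R^{N\times d}$ and a readout $a\in\mathbb R^N$. Let

$$f_N=\sum_r\operatorname{softmax}_r\!\big(N^{-1/2}x_1^\top W_Q^\top W_Kx_r\big)\,N^{-1/2}a^\top W_Vx_r .$$

By the law of large numbers, the entries of $A=W_Q^\top W_K/\sqrt{2N}$ and $b=W_V^\top a/\sqrt{2N}$ satisfy (6) with rate two. The limit is the nonlinear model

$$F=\sqrt2\sum_r\operatorname{softmax}_r\big(\sqrt2\,x_1^\top Ax_r\big)\;b\cdot x_r,$$

which has $d^2+d$ coordinates.

## IV. THE UNTRAINED ENSEMBLE DETERMINES LEARNING

A *branching ensemble* is a finite family of weight vectors. The first is drawn from the prior. Each later one is a child of an earlier one, at a prescribed lag and with fresh noise.

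**Theorem 2.** Let $f_N$ be regular. Suppose that the outputs of every branching ensemble on every finite set of inputs converge in law. Then, for every loss and every $T>0$, the predictor and the tangent kernel converge along the full sequence, in the senses of Theorem 1(b). Their limits depend only on the limiting laws of these outputs.

A branching ensemble is one larger random network, so the hypothesis concerns forward passes only. Two regular architectures that agree at this level have the same limiting dynamics on every task, whether or not their outputs are Gaussian.

## V. THE KERNEL REGIME AND DYNAMICS AT LOW $T$

In this section the loss is $\frac12\sum_\mu(f(\Theta,x^\mu)-y^\mu)^2$, and the empty dataset is allowed.

**Theorem 3.** Let $f_N$ be regular, with $\langle f_N(\cdot,x)\rangle\to m(x)$ and $K_d^N\to K_d$ pointwise. Set $K_{\rm NTK}=K_d(0)$ and $C(\tau)=\int_\tau^\infty K_d$. The following are equivalent.

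**(a) Affine limit.** Every canonical limit of a subsequence has the form $F(w,x)=m(x)+\sum_jc_j(x)w_j$.

**(b) NNGP.** For some lag $\tau>0$, the outputs of any finite number of children of one prior sample, on any finite set of inputs, converge in law to a Gaussian vector.

**(c) NDK.** For every dataset and every $T>0$, the predictor converges in law, as a process, to the solution of

$$f(t,x)=g(Tt,x)+\sum_\mu\int_0^tK_d\big(T(t-s),x,x^\mu\big)\big(y^\mu-f(s,x^\mu)\big)\,ds.\tag{8}$$

Here $g$ is the stationary Gaussian process with mean $m$ and covariance $C(|\tau-\tau'|)$.

**(d) NTK.** The tangent kernel at initialization converges in probability to $K_{\rm NTK}$, and for every dataset, $x$, $t$ and $\varepsilon>0$,

$$\lim_{T\to0}\limsup_N\Pr\Big(\sup_{s\le t}|f_N(s,x)-f_N^{\rm lin}(s,x)|>\varepsilon\Big)=0.\tag{9}$$

Here $f_N^{\rm lin}$ starts from $f_N(0,\cdot)$ and solves $\partial_sf^{\rm lin}(s,x)=\sum_\mu K_{\rm NTK}(x,x^\mu)\big(y^\mu-f^{\rm lin}(s,x^\mu)\big)$.

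When these conditions hold, (b) holds at every lag, and the NNGP kernel is $C(0)$.

The order of limits in (9) is the one used in [1]. Averaging (8) with $m=0$ gives their equations for the mean predictor, in the case of equal initialization and prior variances.

**Sharpness:** Gaussianity of a single copy cannot replace (b). The output $\Theta_1\cos\Theta_3+\Theta_2\sin\Theta_3$ is exactly Gaussian, yet its tangent kernel is random. Nor can (9) be dropped from (d), since $|\Theta_1|$ has a constant tangent kernel and is not affine.

## VI. REPRESENTATIONAL DRIFT

Suppose that $f_N=n^{-1/2}\sum_{i\le n}a_ih_i(\Theta,x)$, where the features $h_i$ do not depend on the readout weights $a$, and $n$ may depend on $N$. Drift [17] can be measured by the similarity of representations at two times,

$$\mathcal K_N(t,t',x,x')=\frac1n\sum_ih_i(\Theta_t,x)\,h_i(\Theta_{t'},x').$$

**Corollary 2.** Assume the hypotheses of Theorem 3 and a linear readout. Fix any loss, any $T>0$ and any $0\le t<t'$. Conditions (a)–(d) hold if and only if $\mathcal K_N(t,t,x,x')$ and $\mathcal K_N(t,t',x,x')$ converge in probability to constants for all $x,x'$.

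Whether an architecture learns as a kernel machine on all tasks can therefore be read from its drift on one task, or on none.

In a fully connected network under free drift, the two-time preactivations of different neurons are i.i.d. Gaussian vectors given the previous layer. When all widths diverge, the criterion follows from the law of large numbers, layer by layer. This is the case studied in [1].

## VII. DISCUSSION

Among regular models, the NTK and NNGP theories express one property: the output is affine in the order parameters. Each order parameter responds to the loss with unit mobility and relaxes at rate $Tk_j$, so

$$K_{\rm NTK}=\sum_jc_jc_j^\top,\qquad K_d(\tau)=\sum_je^{-k_j\tau}c_jc_j^\top,\qquad C(0)=\sum_j\frac{c_jc_j^\top}{k_j}.$$

When the output is not affine, the kernel descriptions fail together, and (5) still applies.

Our compactness argument gives no rates and no explicit values of $J$ or $t_*$. We do not claim that the canonical model is unique. We have not treated growing datasets, unequal initialization and prior variances, finite step sizes, or exactly noiseless training. Mean-field scalings, whose nontrivial dynamics require rescaling time with the width, are also outside the classification.

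# Supplemental Information

## A. Gaussian Preliminaries

We use the following standard facts [18]. Let $\mathcal C$ be the smooth functions of finitely many coordinates that are bounded together with all their derivatives. Both $\mathcal C$ and the polynomials are dense in $H^1$. Products of Hermite polynomials form an orthogonal eigenbasis of $\mathcal A$, and $\langle g\,\mathcal Ah\rangle=\langle\nabla g\cdot\nabla h\rangle$.

Free drift is stationary and reversible. In any model, a child $w'$ of $w$ at lag $\tau$ is the state after free drift for time $\tau/T$. It satisfies $E[g(w')\mid w]=e^{-\tau\mathcal A}g(w)$, so

$$\langle(g(w')-g(w))^2\rangle\le2\tau\langle|\nabla g|^2\rangle.\tag{S1}$$

By hypercontractivity, the $L^p$ norms with $2\le p<\infty$ are equivalent on polynomials of bounded degree, with constants independent of the dimension.

When all rates equal one, let $\Pi_k$ project onto the eigenspace $\mathcal A=k$. This space consists of the multiple integrals $I_k(S)$ of symmetric $k$-tensors, and $\langle I_k(S)I_k(R)\rangle=k!\,S\cdot R$. Write $\otimes_r$ for contraction of $r$ indices, and let $I$ symmetrize its argument. The product formula states that

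$$I_k(S)I_l(R)=\sum_{r=0}^{\min(k,l)}r!\binom kr\binom lr I_{k+l-2r}(S\otimes_rR).\tag{S2}$$

Since $2\nabla p\cdot\nabla q=p\mathcal Aq+q\mathcal Ap-\mathcal A(pq)$, the product $\nabla I_k(S)\cdot\nabla I_l(R)$ is the same sum with an extra factor $r$.

Expanding (3) gives

$$K_d(\tau,x,x')=\sum_kke^{-k\tau}\langle\Pi_kf(\cdot,x)\,\Pi_kf(\cdot,x')\rangle.$$

Hence the covariance of outputs at lag $\tau$ is $\int_\tau^\infty K_d$. The tail $f_{>n}=\sum_{k>n}\Pi_kf$ satisfies

$$\|f_{>n}\|^2\le4\big[K_d(0)-K_d(1/n)\big].\tag{S3}$$

## B. Regularity of Feedforward Networks

We prove Proposition 1. A prime denotes evaluation at a child at lag $\tau$. Call a family of units $u$ *tame* if two conditions hold:

- $|u|+|\nabla u|$ is uniformly bounded in each $L^p$, $p<\infty$;
- $\langle|\nabla u'-\nabla u|^2\rangle\to0$ uniformly as $\tau\to0$.

A tame family satisfies (4). Bounded constants are tame, and averages preserve tameness by convexity. It remains to check the other operations.

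**Linear layers.** Let $u=n^{-1/2}\sum W_ih_i$. The part of $\nabla u$ along the $W_i$ has squared norm $n^{-1}\sum h_i^2$. Given the other weights, $u$ and the remaining part $n^{-1/2}\sum W_i\nabla h_i$ are centered Gaussians, with mean squares $n^{-1}\sum h_i^2$ and $n^{-1}\sum|\nabla h_i|^2$. Gaussian moment bounds and Jensen's inequality give the $L^p$ bounds. Uniform continuity follows from (S1) and

$$\langle\nabla u\cdot\nabla u'\rangle=\frac1n\sum_i\Big(\langle h_ih_i'\rangle+e^{-\tau}\langle\nabla h_i\cdot\nabla h_i'\rangle\Big).$$

**Smooth nonlinearities.** By (S1), $\nabla\phi(h')-\nabla\phi(h)\to0$ uniformly in probability. It is also bounded in every $L^p$. The chain rule and Hölder's inequality give tameness.

**ReLU.** Here $\nabla u=1_{h>0}\nabla h$. The indicator can change only if $|h|<\delta$ or $|h'-h|\ge\delta$. For fixed $\delta$, the second event contributes a uniformly vanishing amount as $\tau\to0$. For the first, let $\psi$ clip its argument to $[-\delta,\delta]$. Splitting $h=h_{\le n}+h_{>n}$ and integrating the first part by parts gives

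$$\langle1_{|h|<\delta}|\nabla h|^2\rangle=\langle\nabla\psi(h)\cdot\nabla h\rangle\le\delta n\|h\|+\|h\|\,\|h_{>n}\|.$$

By (S3), this is uniformly small if we choose first $n$ large and then $\delta$ small. ∎

## C. Construction of the Order Parameters

In Lemma 1 and in Secs. D and E, the approximating models $f_N$ may be any canonical models with finitely many coordinates. Definitions (6) and (7) apply to them unchanged.

### 1. Asymptotic isometry

**Lemma 1.** Under (6), finite families of the $w_j^N$ converge to $\nu$ in law and in moments. Also $\|Q(w^N)\|\to\|Q\|$ for every $C^1$ function $Q$ of finitely many coordinates with polynomially bounded gradient.

*Proof.* The polynomial $w_j^N$ has degree at most $k_j$, and $k_j\langle(w_j^N)^2\rangle=\langle|\nabla w^N_j|^2\rangle\to1$. Hence all its moments are bounded. For a polynomial $Q$,

$$k_j\langle w_j^NQ(w^N)\rangle=\langle\nabla w_j^N\cdot\nabla[Q(w^N)]\rangle=\langle(\partial_jQ)(w^N)\rangle+o(1).$$

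This is the recursion for the moments of $\nu$. Induction on the degree gives convergence of moments, and therefore of laws. Finally, (6) gives $|\nabla[Q(w^N)]|^2-|\nabla Q|^2(w^N)\to0$ in $L^1$. ∎

By density, (7) extends to all $Q$ covered by the lemma. We also obtain a criterion for convergence. Suppose that (6) holds and that, for each $x$, there are polynomials $Q_{x,n}$ with

$$\lim_n\limsup_N\|f_N(\cdot,x)-Q_{x,n}(w^N)\|=0.\tag{S4}$$

Then $Q_{x,n}$ is Cauchy in $H^1(\nu)$ by Lemma 1, and its limit $F(\cdot,x)$ satisfies (7).

### 2. Proof of Theorem 1(a)

Fix a free ultrafilter on $\mathbb N$, and take limits in $N$ along it until the last step.

Let $\mathcal P$ consist of the sequences of polynomials $p_N(\Theta)$ with bounded degree and bounded $L^2$ norm, modulo those whose norm tends to zero. Give it the inner product $(p,q)=\lim\langle p_Nq_N\rangle$. By hypercontractivity, the operations $pq$, $\mathcal Ap$, $\Pi_kp$ and $\nabla p\cdot\nabla q$ are well defined on $\mathcal P$ and continuous at bounded degree. The space $\mathcal P_k=\Pi_k\mathcal P$ is an ultraproduct of Hilbert spaces, so it is complete.

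For $k\ge1$, let $\mathcal D_k$ be the closed span of all $\Pi_k(pq)$ with $p\in\mathcal P_r$, $q\in\mathcal P_{k-r}$ and $0<r<k$. Let $\mathcal G_k$ be its orthogonal complement in $\mathcal P_k$.

**Step 1: constant gradient products.** Let $p=(I_k(S_N))\in\mathcal G_k$ and $0<r<k$. By (S2), orthogonality to $\mathcal D_k$ gives

$$\lim S_N\cdot(V_N\otimes V_N')=0$$

for all sequences of unit symmetric tensors $V_N,V'_N$ of orders $r$ and $k-r$.

View $S_N$ as a matrix with $r$ row indices and $k-r$ column indices. If it is nonzero, its top singular vectors are symmetric tensors. Choosing them shows that its operator norm tends to zero. Therefore $S_N\otimes_rR_N\to0$ in Hilbert–Schmidt norm for every bounded sequence $R_N$.

Now let $q\in\mathcal G_l$ as well. In the expansion of $\nabla p\cdot\nabla q$, the term $r=0$ is absent, and every term with $r<k$ or $r<l$ vanishes. Only $r=k=l$ can remain, so

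$$\nabla p\cdot\nabla q=k\,(p,q)\quad\text{in }\mathcal P.\tag{S5}$$

**Step 2: density.** Let $\mathcal B$ be the algebra generated by the constants and all the $\mathcal G_k$. For $p_i\in\mathcal G_{k_i}$,

$$\mathcal A[Q(p)]=\sum_ik_ip_i\,\partial_iQ(p)-\sum_{i,j}(\nabla p_i\cdot\nabla p_j)\,\partial_i\partial_jQ(p).\tag{S6}$$

By (S5), $\mathcal A$ preserves $\mathcal B$. At bounded degree, $\Pi_k$ is a polynomial in $\mathcal A$, so it preserves $\mathcal B$ too.

We claim that $\mathcal B\cap\mathcal P_k$ is dense in $\mathcal P_k$. It contains $\mathcal G_k$. By induction on $k$, the factors of each generator $\Pi_k(pq)$ of $\mathcal D_k$ can be approximated within $\mathcal B\cap\mathcal P_r$ and $\mathcal B\cap\mathcal P_{k-r}$. Its closure therefore contains $\mathcal D_k$, which proves the claim.

**Step 3: extraction.** Approximating the countably many elements $(\Pi_kf_N(\cdot,x))_N$ to all accuracies uses countably many elements of the spaces $\mathcal G_k$. Orthogonalize these within each $\mathcal G_k$. Normalize the results so that $(w_j,w_j)=1/k_j$, where $w_j\in\mathcal G_{k_j}$, and choose representatives in the corresponding eigenspaces. Then (S5) gives (6).

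At bounded degree the $L^2$ and $H^1$ norms are equivalent. The tails are uniformly small by (4) and (S3). Step 2 therefore gives (S4).

Only countably many numerical limits along the ultrafilter enter (6) and (S4). They all hold as ordinary limits along one subsequence. ∎

### 3. Proof of Theorem 1(c)

With $\mathrm{He}_k$ the monic Hermite polynomials, set

$$w_j^M=(Mk_j\,k_j!)^{-1/2}\sum_{i\le M}\mathrm{He}_{k_j}(\Theta_{ji}).$$

These satisfy (6) as $M\to\infty$, by the law of large numbers. Choose polynomials $Q_{x,n}\to F(\cdot,x)$ in $H^1$.

Define $f_N(\cdot,x)=Q_{x,N}(w^{M_N})$ on the first $N$ inputs, and zero elsewhere. Give $f_N$ a finite set of rows $j$ that increases to the whole index set and contains all variables of the $Q_{x,n}$ for those inputs and $n\le N$. By Lemma 1, we can choose $M_N\ge N$ so that, for those inputs and all $n\le N$,

$$\|(Q_{x,N}-Q_{x,n})(w^{M_N})\|\le\|Q_{x,N}-Q_{x,n}\|+1/N.$$

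Then (S4) holds, with limit $F$.

The quantity $K_d(0)-K_d(\tau)$ is a squared seminorm dominated by $\|\cdot\|^2$. On polynomials of bounded degree and norm it is $O(\tau)$. Hence (S4) also implies (4). ∎

## D. Convergence of the Dynamics

Fix $T$, a horizon $t$, and a finite set of inputs containing the training set. All processes in this section are free unless they are reweighted.

### 1. Free order parameters

Fix finitely many order parameters, and let $\Gamma_N=(\nabla w_i^N\cdot\nabla w_j^N)_{ij}$. For large $N$, the polynomial $\det\Gamma_N$ is not identically zero, so $\Gamma_N$ is invertible almost everywhere. By Lévy's characterization,

$$\beta^N=\int\Gamma_N^{-1/2}\nabla w^N\,dB$$

is a standard Brownian motion independent of $\Theta_0$. Itô's formula gives

$$dw^N=-T\operatorname{diag}(k_j)\,w^N\,ds+\sqrt{2T}\,\Gamma_N^{1/2}\,d\beta^N.$$

By (6), stationarity and Doob's inequality, replacing $\Gamma_N^{1/2}$ by $I$ changes the path by $o(1)$ in $L^2$, uniformly on $[0,t]$. Together with Lemma 1, this shows that $w^N(\Theta_s)$ converges in law to the free canonical process.

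The same construction applies to each edge of a branching ensemble in turn, with a Brownian motion independent of everything earlier. By (7), the outputs of every branching ensemble therefore converge in law to those of $F$. Their first two moments converge too, because the approximation by $Q(w^N)$ holds in $L^2$.

### 2. The learning weight

The next two arguments follow the reversible-diffusion methods of [19].

For $g\in\mathcal C$, let $M_s=g(w_s)-g(w_0)+T\int_0^s\mathcal Ag$, and let $\hat M$ be the same martingale for the reversed path. Then

$$2\big(g(w_s)-g(w_0)\big)=M_s-\hat M_t+\hat M_{t-s}.$$

Doob's inequality gives

$$\Big\langle\sup_{s\le t}g(w_s)^2\Big\rangle\le c\,\|g\|^2,\tag{S7}$$

where $c$ depends only on $Tt$. By density, $g(w_s)$ has a continuous version obeying (S7) for every $g\in H^1$.

For a model $F$, write $F_\mu=F(\cdot,x^\mu)$ and $\nabla U=\sum_\mu\partial_\mu\mathcal L\;\nabla F_\mu$. By (S7), $\int_0^t|\nabla U|^2\,ds<\infty$ almost surely. Define

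$$Z_t=\exp\Big(-\frac1{\sqrt{2T}}\int_0^t\nabla U\cdot dB-\frac1{4T}\int_0^t|\nabla U|^2\,ds\Big).$$

The *record* $\mathcal R(F)$ consists of the output paths, the tangent kernels at finitely many fixed times, and $\log Z_t$.

**Lemma 2.** On bounded subsets of $H^1$, the map $F\mapsto\mathcal R(F)$ is uniformly continuous in probability. The modulus does not depend on the coordinates or their rates.

*Proof.* For the paths, use (S7). For the kernels, use stationarity and Cauchy–Schwarz. Since $\nabla\mathcal L$ is Lipschitz, two models $F,\tilde F$ satisfy

$$\int|\nabla U-\nabla\tilde U|^2\le c\sup|F-\tilde F|^2\int|\nabla F|^2+c\sup\big(1+|\tilde F|^2\big)\int|\nabla F-\nabla\tilde F|^2 .$$

The right side is small in probability when $\|F-\tilde F\|$ is small, and $\int|\nabla U|^2$ is bounded in probability. For the stochastic integral, use

$$\Pr\Big(\Big|\int a\cdot dB\Big|>\varepsilon\Big)\le\Pr\Big(\int|a|^2>\delta\Big)+\delta/\varepsilon^2.\qquad∎$$

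**Lemma 3.** For every model, $E[Z_t\mid w_0]=1$. Reweighting free drift by $Z_t$ gives a Markov weak solution of (5) whose semigroup is self-adjoint in $L^2(\pi)$.

*Proof.* First let the outputs belong to $\mathcal C$. Novikov's criterion gives the conditional mean. With $U_s=U(w_s)$, Itô's formula gives

$$Y_t:=e^{-U_0/T}Z_t=\exp\Big(-\frac{U_0+U_t}{2T}-\int_0^t\Big[\frac{\mathcal AU}2+\frac{|\nabla U|^2}{4T}\Big]ds\Big).\tag{S8}$$

This expression is invariant under time reversal, for each horizon. Under the weight $Y_t$, every one-time marginal is therefore $e^{-U/T}\nu$.

If $b$ bounds the Hessian of $\mathcal L\ge0$, then $|\nabla\mathcal L|^2\le2b\mathcal L$. Using Girsanov's theorem and $Ue^{-U/T}\le T$, we obtain

$$\langle Y_t\log Y_t\rangle\le\langle Y_t\log Z_t\rangle=\frac t{4T}\big\langle|\nabla U|^2e^{-U/T}\big\rangle\le\frac{bt}2\sum_\mu\|F_\mu\|^2.$$

Now approximate a general model from $\mathcal C$. The weights $Y_t$ converge in probability by Lemma 2. The last bound makes them uniformly integrable, so they converge in $L^1$.

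The identity $E[Y_t\mid w_0]=e^{-U_0/T}$, invariance under reversal, and multiplicativity of $Z$ in time all pass to the limit. They give the conditional mean, self-adjointness and the Markov property. Girsanov's theorem gives (5). ∎

### 3. Proof of Theorem 1(b), parts 1 and 3

Let $Q$ have outputs in $\mathcal C$, and put $u=\mathcal L\circ Q$. By (6) and the chain rule (S6),

$$\mathcal A[u(w^N)]-(\mathcal Au)(w^N)\to0\quad\text{in }L^1.$$

Gradient products behave in the same way. Formula (S8) also holds for the smooth function $u(w^N)$. It shows that $\mathcal R(Q(w^N))$ is a fixed continuous function of the path of $w^N$, up to an error that vanishes in probability. Hence $\mathcal R(Q(w^N))\to\mathcal R(Q)$ in law.

Let $Q$ approach $F$. By (7) and Lemma 2, $\mathcal R(f_N)\to\mathcal R(F)$ in law.

The weights $Z_t^N$ are nonnegative, and both they and their limit have mean one. They are therefore uniformly integrable. So

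$$\langle Z_t^N\,\Psi(\mathcal R(f_N))\rangle\to\langle Z_t\,\Psi(\mathcal R(F))\rangle$$

for every bounded continuous $\Psi$, which is part 1.

Uniform integrability also gives one direction of part 3. For the other, use $Z_t>0$ and

$$\Pr\nolimits_{\rm free}(E_N)\le\Pr\nolimits_{\rm free}(Z_t^N<\delta)+\delta^{-1}\Pr\nolimits_{\rm learning}(E_N).\qquad∎$$

## E. Long Times

**Proof of Theorem 1(b), part 2.** Let $\mathcal S_t$ be the learning semigroup. The distance $d_N(t)=\|\mathrm{Law}(\Theta_t)-\pi_N\|_{\rm TV}$ is nonincreasing in $t$.

The normalizer $z_N=\langle e^{-U/T}\rangle$ has a positive limit, and the initial density relative to $\pi_N$ is $z_Ne^{U/T}$. Truncate it to $h=z_N\min(e^{U/T},\Lambda)$. The error in $L^1(\pi_N)$ is at most $\varepsilon_\Lambda=\sup_N\Pr(e^{U(\Theta_0)/T}>\Lambda)$, which tends to zero as $\Lambda\to\infty$. By self-adjointness,

$$2d_N(t)\le2\varepsilon_\Lambda+\operatorname{Cov}_{\pi_N}(h,\mathcal S_{2t}h)^{1/2}.$$

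The functions $h/z_N$ and $e^{-U/T}$ are bounded continuous functions of the outputs. By part 1, the covariance converges to its canonical counterpart.

In the canonical model, $\mathcal S_1=\mathcal S_{1/2}^2$ is a positive self-adjoint contraction. If $\mathcal S_1g=g$, then $g(w_1)=g(w_0)$ almost surely for the process started from $\pi$. Since $Y_1>0$, the same holds under free drift. Then $\arctan g$ is fixed by $e^{-T\mathcal A}$, so $g$ is constant.

The spectral theorem now shows that the canonical covariance tends to zero. Thus $\lim_t\limsup_Nd_N(t)=0$. The same estimate shows that the canonical model converges to its own posterior in total variation.

The posterior laws of the outputs converge, because $e^{-U/T}$ is a bounded continuous function of them. This controls the predictor at all times beyond a large $t_0$. Part 1 controls it uniformly on $[0,t_0]$. ∎

**Proof of Corollary 1.** If the first claim fails, there is a regular sequence with $d_N(N)>\varepsilon$. A convergent subsequence then contradicts part 2, since $d_N$ is nonincreasing.

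If the second claim fails, there is a regular sequence in which no smooth model with at most $N$ coordinates approximates $f_N$ to within $\varepsilon$. Pass to a subsequence with limit $F$. Approximations $Q_n\to F$ from $\mathcal C$ also converge in the sense of (6) and (7), with the coordinates themselves as order parameters. By part 2, the predictor laws of both $f_N$ and $Q_n$ approach that of $F$ uniformly in time. A fixed $Q_n$ is then within $\varepsilon$ of $f_N$ for all large $N$ in the subsequence, a contradiction. ∎

## F. Branching Ensembles

We prove Theorem 2. By Sec. D.1, every subsequential limit $F$ has the prescribed branching laws. By Theorem 1, it suffices to show that these laws determine the law of $\mathcal R(F)$.

A free path sampled at finitely many times, together with children attached at those times, is a branching ensemble. The average of $F$ over many children of $w_t$ at lag $\tau$ converges in $L^2$ to $(e^{-\tau\mathcal A}F)(w_t)$. The branching laws therefore determine the joint law of these variables over all $t$, $\tau$ and $x$. The variables are $L^2$-continuous in $(t,\tau)$, so their integrals are limits of Riemann sums.

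Put $F^\delta=\delta^{-1}\int_0^\delta e^{-\tau\mathcal A}F\,d\tau$. Then $F^\delta\to F$ in $H^1$, and $\mathcal AF^\delta=(F-e^{-\delta\mathcal A}F)/\delta$. Hence, in $L^2$,

$$M^x_t:=\sqrt{2T}\int_0^t\nabla F(w_s,x)\cdot dB=\lim_{\delta\to0}\Big[F^\delta(w_t,x)-F^\delta(w_0,x)+T\int_0^t\mathcal AF^\delta(w_s,x)\,ds\Big].$$

The joint law of the output paths and the martingales $M^x$ is thus determined. With $X=\sum_\mu\int\partial_\mu\mathcal L\,dM^{x^\mu}$, we have

$$\log Z_t=-\frac{X_t}{2T}-\frac{[X]_t}{8T^2}.$$

The tangent kernel at time $t$ is the $L^1$ limit of $\big([M^x,M^{x'}]_{t+\delta}-[M^x,M^{x'}]_t\big)/(2T\delta)$. Stochastic integrals and brackets are limits in probability of fixed functions of the paths. The law of the record is therefore determined. ∎

## G. The Kernel Regime

We prove Theorem 3 and Corollary 2. Let $F$ be any subsequential limit. By Secs. A and D.1, it has mean $m$ and covariance $C(\tau)$ at lag $\tau$. By (7) and Lemma 1, its mean tangent kernel is $K_{\rm NTK}$. A limit shared by all convergent subsequences holds for the full sequence.

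**Lemma 4.** Let $G\in L^2(\nu)$. If $G(w+u)+G(w-u)=2G(w)$ almost everywhere for each finitely supported $u$, then $G$ is affine.

*Proof.* The conditional expectation of $G$ given the first $J$ coordinates has the same property on $\mathbb R^J$. Its mollifications have zero Hessian, so it is affine. Let $J\to\infty$ in $L^2$. ∎

### 1. (a) implies (b) and (c)

If $F$ is affine, the outputs of children at any lag are jointly Gaussian. Their moments are fixed by $m$ and $C$, which gives (b).

For any canonical model, let $w^0$ be the free process with the same initial value and noise as the learning process $w$. Then

$$w_j(t)=w_j^0(t)-\int_0^te^{-Tk_j(t-s)}\,\partial_jU(w(s))\,ds.\tag{S9}$$

For affine $F$, differentiating the covariance gives $K_d(\tau,x,x')=\sum_jc_j(x)c_j(x')e^{-k_j\tau}$. Multiply (S9) by $c_j(x)$ and sum over $j$. The sums converge in probability, because $c(x)\in\ell^2$ and the law of $w(t)$ is absolutely continuous with respect to $\nu$.

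The result is (8), with $g(Tt,x)=F(w^0(t),x)$. Its solution is unique by Gronwall's inequality, which gives (c).

### 2. (b) implies (a)

Fix $x$. Let $X_1,X_2,\dots$ be the outputs of conditionally independent children of $w$, and let $G=e^{-\tau\mathcal A}F(\cdot,x)$. The $X_a$ are jointly Gaussian, and their averages converge to $G(w)$ in $L^2$.

The variables $X_a-G(w)$ are thus jointly Gaussian, centered and uncorrelated. They are i.i.d. $\mathcal N(0,v)$ for a constant $v$. Let $p_w$ be the law of a child of $w$. Applying the law of large numbers to $e^{\lambda(X_a-G(w))}$, with and without conditioning on $w$, gives

$$\int e^{\lambda F}\,dp_w=e^{\lambda G(w)+\lambda^2v/2}$$

for almost every $w$ and all rational $\lambda$.

We now use the semi-log-convexity of Gaussian smoothing, which also underlies [20]. For finitely supported $u$, the measures $p_{w\pm u}$ are opposite shifts of the Gaussian measure $p_w$. The product of their densities relative to $p_w$ is a constant $e^{-c(u)}$. Cauchy–Schwarz gives

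$$e^{-c(u)}\Big(\int e^{\lambda F}dp_w\Big)^2\le\int e^{\lambda F}dp_{w+u}\int e^{\lambda F}dp_{w-u}.$$

Shifts by $\pm u$ preserve $\nu$-null sets. Taking logarithms, we obtain almost everywhere

$$\lambda\big[G(w+u)+G(w-u)-2G(w)\big]\ge-c(u)\quad\text{for all rational }\lambda.$$

The bracket must vanish, so $G$ is affine by Lemma 4. The operator $e^{-\tau\mathcal A}$ multiplies each Hermite coefficient by a nonzero number, so $F$ is affine too.

### 3. (c) implies (d)

For any $G\in H^1$ and a child $w'$ at lag $\tau\to0$,

$$\frac{G(w')-G(w)}{\sqrt{2\tau}}\to|\nabla G(w)|\,\zeta\quad\text{in law},$$

where $\zeta$ is an independent standard Gaussian. This is Taylor's formula on $\mathcal C$, and it extends to $H^1$ by (S1).

Let $G$ be a finite linear combination of outputs of $F$. By (c) for the empty dataset, the left side is Gaussian. Hence $\langle e^{-\lambda^2|\nabla G|^2/2}\rangle=e^{-\lambda^2v/2}$ for some $v$ and all $\lambda$. Uniqueness of Laplace transforms shows that $|\nabla G|^2$ is constant. By polarization, the tangent kernel of $F$ equals $K_{\rm NTK}$ almost surely. This is the first half of (d).

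As $T\to0$, we have $g(Tt,x)\to g(0,x)$ and $K_d(Tt)\to K_{\rm NTK}$, uniformly on bounded intervals. Gronwall's inequality applied to (8) gives (9).

### 4. (d) implies (a)

The idea is that of the splitting theorem [21]. A Lipschitz function that can rise and fall at its maximal slope over arbitrary distances must be affine.

Fix $x$, and write $F=F(\cdot,x)$ and $\kappa^2=K_{\rm NTK}(x,x)$. By (d) and Theorem 1, $|\nabla F|=\kappa$ almost surely, and (9) holds for the canonical dynamics. We may assume $\kappa>0$.

The conditional expectation $F_J$ of $F$ given the first $J$ coordinates has a $\kappa$-Lipschitz version. Replace $F$ by $\limsup_JF_J$, which equals it almost surely. Wherever $F(w)$ is finite,

$$|F(w+h)-F(w)|\le\kappa|h|\quad\text{for all }h\in\ell^2.$$

For $\rho>0$, define the nonnegative deficits

$$D_\rho^\pm(w)=\inf_{|h|=\rho}\Big\{\kappa\rho\mp\big(F(w+h)-F(w)\big)\Big\}.$$

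They are measurable, since a countable dense set of $h$ suffices.

**The deficits vanish.** Train on the single example $(x,y)$ until time one. Put $h=w(1)-w^0(1)$ and $\Delta=(1-e^{-\kappa^2})(y-f(0,x))$. Below, $o(1)$ denotes a term that vanishes in probability as $T\to0$. By (S9) and (9),

$$\kappa|h|\le\kappa^2\int_0^1|y-f(s,x)|\,ds=|\Delta|+o(1).$$

By (S1), $F(w^0(1))=f(0,x)+o(1)$. The law of $w(1)$ is absolutely continuous with respect to $\nu$, so (9) also gives

$$F(w^0(1)+h)-F(w^0(1))=\Delta+o(1).$$

Consider the event $\Delta>\kappa\rho+1$. Outside a set of vanishing probability, $|h|\ge\rho$ on this event, and the increase of $F$ along $h$ falls short of $\kappa|h|$ by $o(1)$. By the Lipschitz bound, shortening $h$ to length $\rho$ cannot increase this shortfall.

Since $w^0(1)\sim\nu$ for all $T$ and $y$, we conclude that

$$\nu(D_\rho^+>\varepsilon)\le\Pr(\Delta\le\kappa\rho+1)\quad\text{for every }\varepsilon>0.$$

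Letting $y\to+\infty$ gives $D_\rho^+=0$ almost surely. The symmetric argument with $y\to-\infty$ gives $D_\rho^-=0$.

**Affinity.** Take $w$ at which both deficits vanish for every integer $\rho$. For $u\in\ell^2$ and $|h|=\rho$,

$$F(w\pm u)\ge F(w+h)-\kappa|h\mp u|,\qquad|h-u|+|h+u|\le2\rho+|u|^2/\rho.$$

Choosing $h$ nearly optimal for $D_\rho^+$ gives

$$F(w+u)+F(w-u)-2F(w)\ge-\kappa|u|^2/\rho.$$

In the same way, $D_\rho^-=0$ bounds this expression above by $\kappa|u|^2/\rho$. Let $\rho\to\infty$ and apply Lemma 4. This completes the proof of Theorem 3. ∎

### 5. Proof of Corollary 2

Apply Theorem 1(b), part 3, along convergent subsequences. It shows that convergence in probability to a constant is the same under learning and under free drift. We may therefore take $U=0$.

Choose $\tau=T(t'-t)/2$. Two children of one parent at lag $\tau$ have the same joint law as $(\Theta_t,\Theta_{t'})$.

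Given their hidden weights, the outputs of finitely many children form a centered Gaussian vector. Its covariance $\Sigma_N$ has diagonal blocks distributed as $\mathcal K_N(t,t)$ and off-diagonal blocks distributed as $e^{-2\tau}\mathcal K_N(t,t')$. The characteristic function of the outputs at $\lambda v$ is

$$\big\langle e^{-\lambda^2v^\top\Sigma_Nv/2}\big\rangle.$$

If the similarities converge to constants, this gives (b). Conversely, suppose (a)–(d) hold, so that (b) holds at this lag. The continuity theorem for Laplace transforms shows that every $v^\top\Sigma_Nv$ converges in probability to a constant. Polarization gives the same for each entry of $\Sigma_N$. ∎
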